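# Differentiability of the trajectories of the logarithmic barrier algorithm for generically tilted $C^\infty$ programs: a necessary and sufficient condition without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the logarithmic barrier algorithm for a nonlinear program with $C^\infty$ data in $\mathbb R^n$, whose Karush-Kuhn-Tucker multipliers may fail to exist. We prove that, for every linear perturbation of the objective outside a set of Hausdorff dimension at most $n-1$, a bounded trajectory is differentiable at $r=0$ if and only if its multiplier estimates grow at most like a power of $1/r$. For the same perturbations, a local minimizer over the closure of the strictly feasible set is the limit of a differentiable trajectory if and only if the constraints satisfy an accessibility condition at that point. For a prescribed objective, convergence at the rate $O(r)$ implies differentiability when the determinant of the barrier Hessian is bounded below, in absolute value, by a power of $r$. The dimension bound is attained, and $C^\infty$ cannot be replaced by any $C^k$.

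**Keywords.** Logarithmic barrier, degenerate programs, Hausdorff dimension.

**Mathematics Subject Classification.** 90C30, 90C51, 14P10.

## Introduction

This paper determines which trajectories of the logarithmic barrier algorithm are differentiable at their endpoint, when the objective of a $C^\infty$ program undergoes a generic linear perturbation. The constraints are never perturbed, and they may be arbitrarily degenerate.

Let $f,g_1,\dots,g_m$ be of class $C^\infty$ on $\mathbb R^n$. To each vector $c\in\mathbb R^n$, called a *tilt*, we attach the program

$$
\begin{cases}\min\ f_c(x)=f(x)-c^Tx\\ \text{s.t. } g_i(x)\le 0,\quad i\in I=\{1,\dots,m\},\end{cases}\tag{1}
$$

and, on $\Omega=\{x: g_i(x)<0,\ i\in I\}$, the barrier functions

$$
\phi_c(r,x)=f_c(x)-r\log P(x),\qquad P(x)=\prod_{i\in I}(-g_i(x)).\tag{2}
$$

A *trajectory* is a bounded continuous map $x:(0,\bar r]\to\Omega$ such that $x(r)$ is a stationary point of $\phi_c(r,\cdot)$. Its multiplier estimates are $\lambda_i(r)=-r/g_i(x(r))$. It is *differentiable at $r=0$* if $x(r)=x^*+rv+o(r)$ for some $x^*,v\in\mathbb R^n$. We write $L$ for the Lagrangian and $\Lambda^*$ for the set of Karush-Kuhn-Tucker multipliers at $x^*$.

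### 0.1. Regular programs

Fiacco and McCormick [7] obtained a differentiable trajectory from linear independence of the active gradients, strict complementarity and the second order sufficient condition. Wright and Orban [15] analyzed the barrier minimizers with the Mangasarian-Fromovitz condition in place of linear independence. In both settings $\Lambda^*\neq\emptyset$.

Spingarn and Rockafellar [11] showed that the classical hypotheses are generic when the right-hand sides are perturbed together with the objective. Such a perturbation removes the degeneracy that we wish to study. Generic optimality conditions for semialgebraic problems are treated in [4].

### 0.2. Degenerate programs

El Afia, Benchakroun, Dussault and El Yassini [5] took up the case $\Lambda^*=\emptyset$. Their Theorem 2.2, stated for $C^2$ data, asserts differentiability under seven hypotheses $\mathbf H_1$–$\mathbf H_7$, a weak second order condition and a "linear weak regularity". These include:

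- a generalized strict complementarity;
- a prescribed cancellation pattern among the diverging terms $\lambda_i\nabla g_i$;
- a bound on some of the ratios $r\lambda_i'/\lambda_i$;
- the existence of a limit for $r\nabla^2_xL$ (hypothesis $\mathbf H_7$, whose necessity they question).

That theorem presupposes the trajectory and has no converse. Remark 1.1 and Example A.1 record two difficulties with its hypotheses as printed.

Later results rely on tameness of the data. Basu and Mohammad-Nezhad [1], extending work of Graña Drummond and Peterzil [9], prove that bounded central paths of polynomial programs converge at a Hölder rate and become smooth after a substitution $r=t^q$. They also treat o-minimal data. These results leave open when the path is differentiable in $r$ itself. For $C^\infty$ data, even convex central paths can have infinite variation [8]. The next example shows that tilting alone does not restore differentiability.

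**Example 0.1.** Minimize $(1-c)x$ subject to $-h(x)\le0$, where $x\in\mathbb R$ and $c<1$.

- If $h(x)=x^3$, then $x(r)=3r/(1-c)$ and $\lambda(r)$ has order $r^{-2}$.
- If $h(x)=\operatorname{sign}(x)e^{-1/|x|}$, then $x(r)=\sqrt{r/(1-c)}$ and $\lambda(r)=re^{1/x(r)}$.

In both cases $\Lambda^*=\emptyset$. The first trajectory is differentiable at $r=0$ for every $c<1$, and the second for none. □

We show that the growth of the multipliers is generically the only obstruction. For $C^\infty$ data we prove the following.

1. For $c$ outside a set $E$ of Hausdorff dimension at most $n-1$, a trajectory is differentiable at $r=0$ if and only if $\lambda(r)=O(r^{-N})$ for some $N$ (Theorem 2.1). No regularity, complementarity or second order hypothesis is made.
2. For $c\notin E$, a condition on the constraints alone decides whether a local minimizer on $\overline\Omega$ is the limit of a differentiable trajectory (Theorem 2.2).
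3. For every $c$, if the determinant of the barrier Hessian is bounded below in absolute value by a power of $r$, differentiability is equivalent to $x(r)-x^*=O(r)$ (Theorem 2.3). This yields a second order criterion that needs neither $\mathbf H_7$ nor weak regularity (Corollary 2.2).

We assume more smoothness than [5], and statements 1 and 2 exclude some tilts. Appendix A2 shows that neither restriction can be removed.

Several tools are borrowed. Replacing smooth data by Taylor polynomials on small cubes is Yomdin's method [16]. Bézout bounds were combined with integral geometry for central paths in [3]. Lemma 2.2 quantifies an argument of Zajíček [17], and Lemma 2.3 uses Tougeron's implicit function theorem [13]. For a linear objective the trajectories lie on polar curves of $P$, and Teissier's transversality theorem for generic polar curves [12] is a complex analytic antecedent of the linear rate found here.

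Section 1 contains the definitions and a necessary condition. Section 2 proves the three theorems, and Section 3 concludes. The technical lemmas are proved in Appendix A1, and the examples are in Appendix A2.

## 1. Preliminary results

Throughout, $C$ denotes a positive constant that may change from line to line. Put

$$
\Phi(r,x)=\nabla f(x)-r\nabla\log P(x),\qquad H(r,x)=\nabla_x\Phi(r,x).
$$

Stationarity reads $\Phi(r,x)=c$. The symmetric matrix $H$ is the Hessian of $\phi_c(r,\cdot)$ and does not depend on $c$. Along a $C^1$ trajectory,

$$
H=\nabla_x^2L+\sum_{i\in I}\frac{r}{g_i^2}\nabla g_i\nabla g_i^T,\qquad Hx'=\sum_{i\in I}\frac{\nabla g_i}{g_i}=\frac1r\nabla f_c .\tag{3}
$$

**Definition 1.1.** The multipliers of a trajectory have *polynomial growth* if $\lambda(r)=O(r^{-N})$ for some $N$.

Since trajectories are bounded, this is equivalent to $P(x(r))\ge r^{N}$ for some $N$ and all small $r$. A bound on $r\lambda_i'/\lambda_i$, as in [5, Definition 2.3], implies polynomial growth of $\lambda_i$ by integration.

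**Theorem 1.1.** *Let $x$ be a trajectory of finite length on each interval $[\rho,\bar r]$, $\rho>0$. If $x(r)-x^*=O(r)$, then its multipliers have polynomial growth.*

*Proof.* Put $e(r)=f_c(x(r))-f_c(x^*)=O(r)$. Stationarity gives $de=r\,d\log P(x(r))$ as Stieltjes measures. Integrating by parts,

$$
\log\frac{P(x(\bar r))}{P(x(\rho))}=\frac{e(\bar r)}{\bar r}-\frac{e(\rho)}{\rho}+\int_\rho^{\bar r}\frac{e(r)}{r^2}\,dr\le C+C\log\frac{\bar r}{\rho}.\qquad\square
$$

Our sufficient conditions will give more than differentiability.

**Definition 1.2.** A trajectory has a *regular expansion* if, for small $r$,

$$
x(r)=x^*+r\,w(r^{1/q}),\qquad \lambda_i(r)=r^{1-\theta_i}\mu_i(r^{1/q})\quad(i\in I).\tag{4}
$$

Here $q$ is a positive integer, the $\theta_i$ are rational, $w$ and the $\mu_i$ are $C^\infty$ on an interval $[0,\bar t\,]$, and $\mu_i(0)>0$.

**Theorem 1.2.** *A trajectory with a regular expansion has the following properties.*

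1. *It is $C^1$ up to $r=0$.*
2. *We have $\theta_i=0$ if $g_i(x^*)<0$, and $\theta_i\ge1$ if $g_i(x^*)=0$. Moreover $r\lambda_i'/\lambda_i\to1-\theta_i$.*
3. *We have $r\,x'^T\nabla_x^2L\,x'\to-\sum_i\theta_i(\theta_i-1)$, and this limit is negative when $\Lambda^*=\emptyset$.*

*Proof.* With $t=r^{1/q}$ we have $x'(r)=w(t)+tw'(t)/q$, which proves 1. The quantity $-g_i(x(r))=r^{\theta_i}/\mu_i(t)$ has a positive limit for an inactive constraint and is $O(r)$ for an active one. Together with (4), this gives 2.

Next, $u_i=r\nabla g_i^Tx'/g_i=1-r\lambda_i'/\lambda_i$ tends to $\theta_i$. By (3),

$$
r\,x'^T\nabla^2_xL\,x'+\sum_i u_i^2=\sum_i u_i,
$$

which gives the limit in 3. If no $\theta_i$ exceeds $1$, then $\lambda(r)$ converges to an element of $\Lambda^*$. □

**Remark 1.1.** By item 2, the generalized strict complementarity of [5] and its bound on $r\lambda_i'/\lambda_i$ are consequences of (4).

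Hypothesis $\mathbf H_7$ of [5] requires $r\,d^T\nabla_x^2L\,d$ to have a limit for every $d$. This limit must vanish outside a subspace on which $\mathbf H_6$ makes $\nabla_x^2L$ positive. Together they force $r\nabla_x^2L$ to tend to a positive semidefinite matrix. By item 3, they cannot both hold for a trajectory with a regular expansion and $\Lambda^*=\emptyset$. Hence none of the differentiable trajectories without multipliers obtained below is covered by [5, Theorem 2.2] as printed.

**Definition 1.3.** A point $x^*\in\overline\Omega$ is *polynomially accessible* if there is an $N$ such that, for every small $t>0$, some $z\in\Omega$ satisfies $\|z-x^*\|\le t$ and $P(z)\ge t^N$.

The Mangasarian-Fromovitz condition implies this property: take $z$ on a suitable half-line. If the $g_i$ are analytic, every point of $\overline\Omega$ has it, by the curve selection lemma [10].

## 2. Differentiability of the primal trajectories

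The argument has two parts. For generic $c$, a trajectory with polynomial multipliers converges at the rate $O(r^{1-\varepsilon})$ for every $\varepsilon>0$. It is also a smooth function of some root $r^{1/q}$. These two facts leave no room for an exponent below $1$.

### 2.1. Trajectory analysis at $r>0$

We call the numbers $2^{-k}$, $k\ge1$, *dyadic*. For an integer $N\ge1$ and a dyadic $\rho$, let

$$
Z_N(\rho,c)=\{(r,x):\ \rho\le r\le2\rho,\ x\in\Omega\cap[-N,N]^n,\ P(x)\ge\rho^N,\ \Phi(r,x)=c\}.
$$

The first lemma is the main estimate of the paper.

**Lemma 2.1.** *There is a set $E_1$ of Hausdorff dimension at most $n-1$ such that, for $c\notin E_1$, for every $N$, and for all sufficiently small dyadic $\rho$:*

*(i) each coordinate $x_j$ maps $Z_N(\rho,c)$ onto a set of Lebesgue measure at most $\rho^{1-1/N}$;*

*(ii) $|\det H(\rho,x)|>\rho$ whenever $(\rho,x)\in Z_N(\rho,c)$.*

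The second lemma is needed only for Theorem 2.2. Let $B$ be a closed ball with rational center and radius that meets $\Omega$. Put $X_r=B\cap\Omega$ for $r>0$, $X_0=B\cap\overline\Omega$, and $\phi_c(0,\cdot)=f_c$. An *$\eta$-minimizer* is a point whose value is within $\eta$ of the infimum.

**Lemma 2.2.** *There is a set $E_2$ of Hausdorff dimension at most $n-1$ with the following property. For $c\notin E_2$ and every such $B$, there is $\beta\in(0,1)$ such that, for all sufficiently small dyadic $\eta$, any two $\eta$-minimizers of $\phi_c(r,\cdot)$ on $X_r$ are at distance at most $\eta^\beta$. This holds for $r=0$ and for all dyadic $r\ge\eta$ simultaneously.*

### 2.2. Trajectory analysis at $r=0$

In this subsection $c$ is arbitrary.

**Lemma 2.3.** *Let $r_k\to0^+$ and $x_k\in\Omega$ satisfy $\Phi(r_k,x_k)=c$. Suppose that, for some integer $N\ge1$ and some $x^*$,*

$$
\|x_k-x^*\|\le r_k^{1/N},\qquad -g_i(x_k)\ge r_k^N\ \ (i\in I),\qquad|\det H(r_k,x_k)|\ge r_k^N.\tag{5}
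$$

*Then there are positive integers $q,M$ and a trajectory $y$ such that:*

*(i) $y(r_k)=x_k$ for infinitely many $k$;*

*(ii) $t\mapsto y(t^q)$ is $C^\infty$ up to $t=0$, where its value is $x^*$;*

*(iii) $-g_i(y(r))\ge r^N/3$ for all $i$;*

*(iv) $\phi_c(r,\cdot)$ has no other stationary point within distance $r^M$ of $y(r)$.*

**Lemma 2.4.** *Let $x$ be a trajectory whose multipliers have polynomial growth. Suppose that $x(r)-x^*=O(r^{1-\varepsilon})$ for every $\varepsilon>0$, and that $|\det H(r_k,x(r_k))|\ge r_k^N$ for some $N$ and some sequence $r_k\to0^+$. Then $x$ has a regular expansion.*

*Proof.* After increasing $N$ and dropping finitely many terms, Lemma 2.3 applies to $x_k=x(r_k)$. On the common interval of definition of $x$ and $y$, the set $\{r:x(r)=y(r)\}$ is nonempty by (i), closed by continuity, and open by (iv). Hence $x=y$ there.

The function $x(t^q)-x^*$ is therefore smooth up to $t=0$, and it is $O(t^{q-1/2})$. Its Taylor coefficients of order less than $q$ vanish, so it equals $t^qw(t)$ with $w$ smooth. By (iii), each smooth function $g_i(x(t^q))$ has finite order at $t=0$. This gives the formula for $\lambda_i$ in (4). □

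### 2.3. Differentiability near $r=0$

Let $E_0$ be the set of critical values of $\Phi:(0,\infty)\times\Omega\to\mathbb R^n$. Since $\Phi$ is $C^\infty$, this set has Hausdorff dimension at most $n-1$ [6, 3.4.3]. The same then holds for

$$
E=E_0\cup E_1\cup E_2,
$$

which depends only on $f$ and the $g_i$. We can now prove the main theorem.

**Theorem 2.1.** *Let $f,g_1,\dots,g_m$ be $C^\infty$ and let $c\notin E$. For every trajectory $x$ of (1), the following are equivalent:*

*(a) $x$ is differentiable at $r=0$;*

*(b) $x(r)-x^*=O(r)$ for some $x^*$;*

*(c) the multipliers have polynomial growth;*

*(d) $x$ has a regular expansion.*

*Proof.* Theorem 1.2 gives (d)⇒(a), and (a)⇒(b) is immediate.

Assume (b). As $c\notin E_0$, the set $\Phi^{-1}(c)$ is a smooth one-dimensional submanifold. The graph of $x$ over $[\rho,\bar r]$ is a compact arc in it, so it has finite length. Theorem 1.1 gives (c).

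Assume (c). For every large $N$ and all small dyadic $\rho$, the graph of $x$ over $[\rho,2\rho]$ lies in $Z_N(\rho,c)$. Each set $x_j([\rho,2\rho])$ is an interval, and by Lemma 2.1(i) its length is at most $\rho^{1-1/N}$. Summing over dyadic $\rho$ shows that $x(r)$ has a limit $x^*$ and that $x(r)-x^*=O(r^{1-1/N})$ for every large $N$. Lemma 2.1(ii) gives $|\det H(\rho,x(\rho))|>\rho$ for small dyadic $\rho$. Lemma 2.4 now gives (d). □

The next theorem does not assume that a trajectory is given.

**Theorem 2.2.** *Let the data be $C^\infty$, let $c\notin E$, and let $x^*$ be a local minimizer of $f_c$ on $\overline\Omega$. Some trajectory converges to $x^*$ and is differentiable at $r=0$ if and only if $x^*$ is polynomially accessible.*

*In that case there is a closed ball $B$, containing $x^*$ in its interior, such that $\phi_c(r,\cdot)$ has exactly one minimizer on $B\cap\Omega$ for each small $r$. These minimizers form a trajectory that converges to $x^*$ and has a regular expansion.*

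*Proof.* For a differentiable trajectory with limit $x^*$, Theorem 2.1 gives $\|x(r)-x^*\|\le Cr$ and $P(x(r))\ge r^N$. So $x^*$ is polynomially accessible.

Conversely, let $x^*$ be polynomially accessible. Choose a rational ball $B$ containing $x^*$ in its interior, such that $x^*$ minimizes $f_c$ on $B\cap\overline\Omega$. Let $\beta$ be given by Lemma 2.2.

*Existence.* The function $\phi_c(r,\cdot)$ tends to $+\infty$ at $\partial\Omega$, so it has minimizers on $B\cap\Omega$. Let $x$ be any of them. Comparison with the point of Definition 1.3 for $t=r$ gives

$$
[f_c(x)-f_c(x^*)]-r\log P(x)\le Cr+Nr\log(1/r).
$$

The bracket is nonnegative and $P$ is bounded on $B$. Hence $P(x)\ge r^N/C$, and the bracket is at most $Cr\log(1/r)$. Lemma 2.2, applied to $f_c$, gives $\|x-x^*\|\le r^{\beta/2}$ for small $r$. After increasing $N$, every minimizer satisfies, for small $r$,

$$
\|x-x^*\|\le r^{1/N},\qquad -g_i(x)\ge r^N\quad(i\in I).\tag{6}
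$$

In particular it is interior to $B$, hence stationary.

Choose a minimizer $x_k$ for each $r_k=2^{-k}$. By (6) and Lemma 2.1(ii), the bounds (5) hold for large $k$. Lemma 2.3 provides a trajectory $y$ with limit $x^*$, and an integer $M$. The multipliers of $y$ have polynomial growth, so $y$ has a regular expansion by Theorem 2.1.

*Uniqueness.* Fix an integer $J>M/\beta$. Replace $f$ and the $g_i$ by their Taylor polynomials at $x^*$, which defines $\tilde g_i$ and $\tilde\phi$. Replace $y$ by its Taylor polynomial $\tilde y$ in the variable $r^{1/q}$. If the degrees are large enough, then for small $r$:

- $\|y(r)-\tilde y(r)\|\le r^J$ and $|\tilde\phi(r,\tilde y(r))-\phi_c(r,y(r))|\le r^J$;
- $|g_i(z)-\tilde g_i(z)|\le r^{N+J}$ whenever $\|z-x^*\|\le r^{1/N}$;
- if in addition $-\tilde g_i(z)\ge r^N/2$ for all $i$, then $z\in B\cap\Omega$ and $|\tilde\phi(r,z)-\phi_c(r,z)|\le r^J$.

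Let $R$ be the set of small $r>0$ for which some $z$ satisfies

$$
\begin{gathered}
\|z-x^*\|\le r^{1/N},\qquad -\tilde g_i(z)\ge r^N/2\ \ (i\in I),\\
\|z-\tilde y(r)\|\ge r^M/2,\qquad\tilde\phi(r,z)\le\tilde\phi(r,\tilde y(r))+2r^J.
\end{gathered}
$$

This set is definable in the real field with exponentiation. By Wilkie's theorem [14], it is a finite union of points and intervals.

Suppose that minimizers other than $y(r)$ exist for arbitrarily small $r$. By (6) and Lemma 2.3(iv), these values of $r$ eventually belong to $R$. So $R$ contains an interval $(0,r_0)$.

Take $r=r_k$ with $k$ large and $y(r_k)=x_k$. The corresponding point $z$ is a $4r^J$-minimizer on $B\cap\Omega$, at distance at least $r^M/3$ from the minimizer $x_k$. Lemma 2.2 gives $r^M/3\le(4r^J)^\beta$, which is false for large $k$. Thus $y(r)$ is the only minimizer for small $r$. □

**Corollary 2.1.** *Suppose that the $g_i$ are real analytic, $f$ is $C^\infty$, and $c\notin E$. Then every trajectory has a regular expansion, and every local minimizer of $f_c$ on $\overline\Omega$ is the limit of a trajectory.*

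*Proof.* By the Łojasiewicz gradient inequality [10], on a given compact set there is $\vartheta<1$ such that $|P|^\vartheta\le C\|\nabla P\|$ wherever $|P|$ is small. Along a trajectory, $r\|\nabla P\|=P\|\nabla f_c\|\le CP$. Hence $P^{1-\vartheta}\ge r/C$ for small $r$, and Theorem 2.1 applies. The second assertion follows from Theorem 2.2. □

We turn to a prescribed objective, for instance $c=0$.

**Theorem 2.3.** *Let the data be $C^\infty$ and let $c$ be arbitrary. Let $x$ be a trajectory with $|\det H(r,x(r))|\ge r^N$ for some $N$ and all small $r$. Then (a), (b) and (d) of Theorem 2.1 are equivalent.*

*Proof.* Only (b)⇒(d) needs an argument. By the implicit function theorem, $x$ is smooth for small $r>0$. Theorem 1.1 gives polynomial growth, and Lemma 2.4 applies. □

**Corollary 2.2.** *Let the data be $C^\infty$, let $c$ be arbitrary, and let $x$ be a trajectory with limit $x^*$. Put $I^*=\{i:g_i(x^*)=0\}$ and $T(r)=\{d:\nabla g_i(x(r))^Td=0,\ i\in I^*\}$. Suppose that there are $\kappa,C>0$ such that, for small $r$:*

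*(i) $d^T\nabla_x^2L\,d\ge\kappa\|d\|^2$ and $\|\nabla_x^2L\,d\|\le C\|d\|$ for $d\in T(r)$;*

*(ii) $r\,d^THd\ge\kappa\|d\|^2$ for $d\perp T(r)$.*

*Then $x$ has a regular expansion.*

*Proof.* For $y\in T(r)$, formula (3) and (i) give $y^THy\ge\kappa\|y\|^2$ and $\|Hy\|\le C\|y\|$. If $z\perp T(r)$ and $r$ is small, then

$$
(y+z)^TH(y+z)\ge\kappa\|y\|^2-2C\|y\|\|z\|+\frac\kappa r\|z\|^2\ge\frac\kappa2\|y+z\|^2 .
$$

So $\det H$ is bounded away from zero, and $x$ is smooth for small $r>0$.

Decompose $x'=y+z$ in the same way. By (3), $y^THx'=\sum_{i\notin I^*}y^T\nabla g_i/g_i=O(\|y\|)$, whence $\|y\|\le C(1+\|z\|)$. Also $r\,z^THx'=z^T\nabla f_c=O(\|z\|)$, whence $\|z\|\le C(1+r\|y\|)$. Thus $x'$ is bounded near $0$, and Theorem 2.3 applies. □

**Remark 2.1.** The hypotheses of Fiacco and McCormick imply (i) and (ii). Indeed, they give $\lambda(r)\to\lambda^*$, $T(r)\to T^*=\{d:\nabla g_i(x^*)^Td=0,\ i\in I^*\}$, and $rH\to\sum_{i\in I^*}(\lambda_i^*)^2\nabla g_i(x^*)\nabla g_i(x^*)^T$. This last matrix is positive definite on $(T^*)^\perp$.

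The corollary also covers cusps like those of [5]. For $\min\{x_1:0\le x_2\le x_1^3\}$ we have $\Lambda^*=\emptyset$, $x(r)=(6r,108r^3)$ and $T(r)=\{0\}$. Condition (ii) follows from

$$
r\,d^THd=\frac{d_1^2}6+2\Big(\frac{d_2}{108r^2}-\frac{d_1}2\Big)^2 .
$$

## 3. Conclusion

For $C^\infty$ data and all tilts outside a set of dimension at most $n-1$, the hypotheses of [5] can be replaced by polynomial growth of the multipliers, and this condition is also necessary. For the same tilts, polynomial accessibility is exactly the requirement on the constraints for a local minimizer on $\overline\Omega$ to be reached by a differentiable trajectory.

For a prescribed objective, Corollary 2.2 addresses the question of [5] about $\mathbf H_7$. With $C^\infty$ data, uniform second order bounds suffice and no limit has to be postulated. With $C^k$ data the same bounds do not suffice (Example A.2).

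We have not determined how many derivatives are needed for a given growth exponent $N$. Degenerate equality constraints also remain to be treated.

## Appendix A1: Proofs of Lemmas 2.1, 2.2 and 2.3

We use the basic theory of semialgebraic sets [2] and the following facts.

**(F1)** Let $A$ range over a semialgebraic family of subsets of a fixed cube in $\mathbb R^p$. There is $C$ such that, for $0<\eta\le1$, each $A$ is covered by at most $C(\eta^{-p}\operatorname{vol}A+\eta^{1-p})$ cubes of side $\eta$. Indeed, at most $\eta^{-p}\operatorname{vol}A$ cubes of a grid are contained in $A$. The other cubes that meet $A$ meet its boundary, which has dimension less than $p$, and they number $O(\eta^{1-p})$ by [16, Corollary 5.7].

**(F2)** Suppose that $A_k$ is covered by $n_k$ sets of diameter at most $\delta_k$, where $\delta_k\to0$ and $\sum n_k\delta_k^s<\infty$. Then the points lying in infinitely many $A_k$ form a set of zero $s$-dimensional Hausdorff measure. This is immediate from the definition.

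**(F3)** A system of $n$ polynomial equations of degree at most $D$ in $n$ unknowns has at most $D^n$ solutions with nonsingular Jacobian (Bézout).

### Proof of Lemma 2.1

The assertions become stronger as $N$ increases. Fix $N$ and $\sigma\in(0,1)$. It suffices to show that the tilts $c\in[-N,N]^n$ for which (i) or (ii) fails for infinitely many dyadic $\rho$ form a set of zero $(n-1+\sigma)$-dimensional measure.

Put $\tau=1/(4N)$ and $\delta=\tau\sigma/(2n)$. Choose an integer $D$ with $(D-1)\delta\ge(2n+1)N+2$. Below, $\rho$ is small, and the constants depend neither on $\rho$ nor on the cube $Q$.

*Step 1: polynomial models.* Divide $[-N,N]^n$ into at most $C\rho^{-n\delta}$ cubes $Q$ of side at most $\rho^\delta$. Let $\tilde f,\tilde P$ be the Taylor polynomials of degree $D$ of $f,P$ at the center of $Q$, and define $\tilde\Phi,\tilde H$ from them. On $Q$, the derivatives of order at most $2$ of $f-\tilde f$ and $P-\tilde P$ are $O(\rho^{(D-1)\delta})$.

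Both $\Phi$ and $\det H$ are polynomials in $r$, in the derivatives of $f$ and $P$ of order at most $2$, and in $1/P$, with degree at most $2n$ in $1/P$. Where $P\ge\rho^N$, replacing $f,P$ by $\tilde f,\tilde P$ therefore changes them by $O(\rho^{(D-1)\delta-(2n+1)N})=O(\rho^2)$. Consequently every $(r,x)\in Z_N(\rho,c)$ with $x\in Q$ satisfies

$$
\|\tilde\Phi(r,x)-c\|_\infty\le\rho,\qquad|\det\tilde H(r,x)-\det H(r,x)|\le\rho,\tag{7}
$$

and belongs to

$$
W_Q=\{(r,x)\in[\rho,2\rho]\times Q:\ \tilde P(x)\ge\rho^N/2,\ \|\tilde\Phi(r,x)\|_\infty\le N+1\}.
$$

The sets built from $W_Q$ below belong to finitely many semialgebraic families, independent of $\rho$ and $Q$. The parameters are the coefficients of $\tilde f$ and $\tilde P$, the vertices of $Q$, and the various powers of $\rho$. We write $A^+$ for the closed $\rho$-neighborhood of $A$ in the maximum norm.

*Step 2: a volume estimate.* For $1\le j\le n$, let $G_j(r,x)=(x_j,\tilde\Phi(r,x))\in\mathbb R^{n+1}$. Since $\partial_r\tilde\Phi=-\nabla\log\tilde P$, the Jacobian determinant of $G_j$ is, up to sign, the determinant of $\tilde H$ with its $j$th column replaced by $\nabla\log\tilde P$.

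Because $\tilde H$ is symmetric, we may replace the $j$th row instead. The result is the Jacobian determinant, in $x$ alone, of

$$
F_{j,r}=(\tilde\Phi_1,\dots,\tilde\Phi_{j-1},\log\tilde P,\tilde\Phi_{j+1},\dots,\tilde\Phi_n).
$$

For fixed $r$, this map sends the section of $W_Q$ into a box of volume at most $C\log(1/\rho)$. On $\{\tilde P>0\}$, the equation $F_{j,r}(x)=\xi$ is equivalent to

$$
\tilde P=e^{\xi_j},\qquad\tilde P\,\partial_i\tilde f-r\,\partial_i\tilde P=\xi_i\tilde P\quad(i\ne j).
$$

At a solution, the Jacobian matrix of this system is $\tilde P$ times that of $F_{j,r}$. By (F3), each $\xi$ has at most $(2D)^n$ nonsingular preimages.

By the area formula, the integral of the absolute Jacobian determinant of $F_{j,r}$ over the section is at most $C\log(1/\rho)$. Integrating over $r\in[\rho,2\rho]$ gives $\operatorname{vol}G_j(W_Q)\le C\rho\log(1/\rho)$. Then (F1), with $p=n+1$ and $\eta=\rho$, shows that $A_{Q,j}=G_j(W_Q)^+$ also satisfies

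$$
\operatorname{vol}A_{Q,j}\le C\rho\log(1/\rho).\tag{8}
$$

*Step 3: the tilts to be discarded.* For $1\le j\le n$, let $Y_{Q,j}$ be the set of $c$ whose section $\{u:(u,c)\in A_{Q,j}\}$ contains an interval of length $\rho^{1-2\tau}$. By (8) and Fubini's theorem,

$$
\operatorname{vol}Y_{Q,j}\le C\rho^{2\tau}\log(1/\rho)\le C\rho^\tau.
$$

Also put

$$
Y_{Q,0}=\{\tilde\Phi(\rho,x):(\rho,x)\in W_Q,\ |\det\tilde H(\rho,x)|\le2\rho\}^+ .
$$

Before the neighborhood is taken, this set has volume at most $C\rho$, by the area formula. By (F1) with $\eta=\rho^\tau$, each of $Y_{Q,0},\dots,Y_{Q,n}$ is covered by at most $C\rho^{\tau(1-n)}$ cubes of side $\rho^\tau$.

Suppose that $c\in[-N,N]^n$ lies in none of the $Y_{Q,j}$. Then (7) gives (ii). By (7) again, the image of $Z_N(\rho,c)$ under $x_j$ is contained in the union over $Q$ of the sections of $A_{Q,j}$ at $c$. Each section has at most $C$ connected components, since it belongs to a fixed semialgebraic family. Each component has length at most $\rho^{1-2\tau}$. The image therefore has measure at most

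$$
C\rho^{-n\delta}\rho^{1-2\tau}\le\rho^{1-4\tau}=\rho^{1-1/N},
$$

which is (i).

*Step 4: summation.* The tilts discarded at scale $\rho$ are covered by $C\rho^{-n\delta+\tau(1-n)}$ cubes of side $\rho^\tau$. The quantity

$$
\rho^{-n\delta+\tau(1-n)}\,\rho^{\tau(n-1+\sigma)}=\rho^{\tau\sigma/2}
$$

is summable over dyadic $\rho$, and (F2) completes the proof. □

### Proof of Lemma 2.2

Fix $B$ and $\beta\in(0,1)$, and restrict $c$ to a bounded cube. Given $\eta$ and $r$, put $\Delta=\eta^\beta$ and partition $X_r$ into at most $C\Delta^{-n}$ nonempty sets $X^a$ of diameter at most $\Delta/4$. The functions $V_a(c)=\inf_{X^a}\phi_c(r,\cdot)$ are finite and Lipschitz, with a constant depending only on $B$.

If two $\eta$-minimizers at distance greater than $\Delta$ lie in $X^a$ and $X^b$, then $|V_a(c)-V_b(c)|\le\eta$. For such a pair of sets, fix a unit vector $e$ with $e^T(y-x)\ge\Delta/2$ for all $x\in X^a$ and $y\in X^b$. For $s\ge0$,

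$$
V_a(c+se)\ge V_a(c)-s\sup_{X^a}e^Tx,\qquad V_b(c+se)\le V_b(c)-s\inf_{X^b}e^Ty .
$$

So $V_a-V_b$ increases in the direction $e$ with slope at least $\Delta/2$.

Consider a cylinder parallel to $e$ whose base is a cube of side $\eta$ in $e^\perp$. Inside it, the set $\{|V_a-V_b|\le\eta\}$ has height at most $C\eta/\Delta$. Within the bounded cube of tilts, that set is thus covered by $C\Delta^{-1}\eta^{1-n}$ sets of diameter $C\eta$.

There are at most $C\Delta^{-2n}$ pairs $(a,b)$ and at most $C\log(1/\eta)$ values of $r$. By (F2), the set $E(B,\beta)$ of tilts for which the conclusion fails for infinitely many dyadic $\eta$ has dimension at most $n-1+(2n+1)\beta$. Take $E_2=\bigcup_B\bigcap_\beta E(B,\beta)$, the union being countable. □

### Proof of Lemma 2.3

Take $x^*=0$ and put

$$
\Psi(r,x)=P(x)(\nabla f(x)-c)-r\nabla P(x).
$$

This map is smooth everywhere and equals $P(\Phi-c)$ on $\Omega$. At a stationary point, $\nabla_x\Psi=PH$. Hence $|\det\nabla_x\Psi(r_k,x_k)|\ge r_k^\nu$, where $\nu=(mn+1)N$.

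Put $K=2\nu+2$. Let $\tilde\Psi,\tilde g_i$ be the Taylor polynomials in $x$ at $0$, of degree $NK$, of $\Psi,g_i$. Since $\Psi$ is affine in $r$, the map $\tilde\Psi$ is polynomial in $(r,x)$. For $\|x\|\le r^{1/N}$,

$$
\Psi-\tilde\Psi=o(r^K),\qquad g_i-\tilde g_i=o(r^K),\qquad\nabla_x(\Psi-\tilde\Psi)=O(r^K).\tag{9}
$$

*Step 1: an approximate arc.* For large $k$, the point $(r_k,x_k)$ belongs to the semialgebraic set defined by

$$
0<r<1,\quad\|x\|\le r^{1/N},\quad-\tilde g_i(x)\ge r^N/2\ \ (i\in I),\quad|\det\nabla_x\tilde\Psi|\ge r^\nu/2,\quad\|\tilde\Psi\|\le r^K .
$$

Decompose this set cylindrically, with $r$ as first coordinate. One cell $S$ contains infinitely many $(r_k,x_k)$. It projects onto an interval $(0,r_0)$, and its sections $S_r$ are connected.

Choose a semialgebraic selection $\gamma(r)\in S_r$. By Puiseux's theorem, there is $q$ such that $t\mapsto\gamma(t^q)$ extends analytically across $t=0$, with value $0$.

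The inverse of $\nabla_x\tilde\Psi(r,\gamma(r))$ has norm at most $Cr^{-\nu}$. If $\|x-\gamma(r)\|=r^{\nu+1}$ and $r$ is small, Taylor's formula gives

$$
\|\tilde\Psi(r,x)\|\ge r^{2\nu+1}/C-Cr^{2\nu+2}-r^K>r^K .
$$

So $S_r$ avoids this sphere. Being connected, it lies inside it. In particular,

$$
\|x_k-\gamma(r_k)\|<r_k^{\nu+1}\quad\text{for infinitely many }k.\tag{10}
$$

*Step 2: correction of the arc.* Write $\gamma_t=\gamma(t^q)$ and $A(t)=\nabla_x\Psi(t^q,\gamma_t)$. By (9), the smooth function $\det A(t)$ has finite order $a\le q\nu$ at $0$. By Cramer's rule, $U(t)=t^aA(t)^{-1}$ extends smoothly to $t=0$.

Again by (9), $\Psi(t^q,\gamma_t)=t^{qK}b(t)$ with $b$ smooth. Taylor's formula with integral remainder gives

$$
\Psi(t^q,\gamma_t+t^aw)=t^{qK}b(t)+t^aA(t)w+t^{2a}\Gamma(t,w),
$$

where $\Gamma$ is smooth, $\Gamma(t,0)=0$ and $\nabla_w\Gamma(t,0)=0$. Multiply by $t^{-2a}U(t)$. For small $t>0$, the expression above vanishes if and only if

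$$
t^{qK-2a}U(t)b(t)+w+U(t)\Gamma(t,w)=0 .
$$

Since $qK>2a$, the implicit function theorem applies at $(t,w)=(0,0)$. It gives a smooth solution $w(t)=O(t^{qK-2a})$, which is the only one in a fixed ball $\|w\|<\omega$.

Put $y(t^q)=\gamma_t+t^aw(t)$. Then $y(r)-\gamma(r)=O(r^{\nu+2})$, and $y(r)$ is the only zero of $\Psi(r,\cdot)$ at distance less than $\omega r^\nu$ from $\gamma(r)$. Property (ii) holds by construction.

By (9) and the definition of $S$, we have $-g_i(y(r))\ge r^N/3$ for small $r$. So $y$ is a trajectory and satisfies (iii). The uniqueness just obtained gives (iv) with $M=\nu+1$ and, together with (10), gives (i). □

## Appendix A2: illustrative examples

**Example A.1 (the dimension $n-1$ is attained).** Take $f=x_1+x_2^4$, $g_1=-x_1$ and $g_2=x_2-1$. For $c=(c_1,0)$ with $c_1<1$, the trajectory is given by

$$
x_1=\frac r{1-c_1},\qquad4x_2^3(1-x_2)=-r,\quad x_2<0.
$$

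Its multipliers are bounded, but $x_2(r)\sim-(r/4)^{1/3}$. So any exceptional set contains a half-line of $\mathbb R^2$. Adding $x_3^2+\dots+x_n^2$ to $f$ gives dimension $n-1$ in $\mathbb R^n$.

For $c=0$ we have $\lambda_1=1$, $\lambda_2\to0$ and $\nabla_x^2L=\operatorname{diag}(0,12x_2(r)^2)$. The only active gradient is nonzero, and no multiplier diverges. All the hypotheses of [5, Theorem 2.2] hold as printed, since $\mathbf H_6$ asks for positivity only at $r>0$. This is why the positivity in Corollary 2.2 is uniform. □

**Example A.2 (finite smoothness is insufficient).** In Example 0.1, take an integer $p\ge3$ and

$$
h(x)=\operatorname{sign}(x)|x|^p\exp(\sin\log|x|),
$$

a function of class $C^{p-1}$. Stationarity reads $r=(1-c)x/(p+\cos\log x)$. The right-hand side is increasing in $x>0$, so this defines a trajectory for every $c<1$.

The multiplier has order $r^{1-p}$, and $rH=r^2(p+\cos\log x+\sin\log x)/x^2$ is bounded away from zero. Yet $x(r)/r=(p+\cos\log x(r))/(1-c)$ has no limit. Thus Theorems 2.1–2.3 and Corollary 2.2 fail for $C^k$ data, for every finite $k$. □

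**Example A.3 (the fractional powers in (4) occur).** For an integer $q\ge2$, take $f=x_1$, $g_1=-x_2$ and $g_2=x_2^q-x_1^{q+1}$, with $c_1<1$. Substitute $r=t^q$, $x_1=t^qu$ and $x_2=t^{q+1}v$. Up to a term depending only on $t$,

$$
\phi_c/r=(1-c_1)u-c_2tv-\log v-\log(u^{q+1}-v^q).
$$

At $t=0$, in the variables $u$ and $z=v^q/u^{q+1}$, this becomes

$$
(1-c_1)u-\frac{(q+1)^2}q\log u-\frac1q\log z-\log(1-z),
$$

which has a nondegenerate minimizer. By the implicit function theorem there is a trajectory with $x_2(r)\sim v_0r^{1+1/q}$, where $v_0>0$. So, on an open set of tilts, $x'$ is not Hölder continuous with any exponent above $1/q$. □

**Example A.4 (both alternatives in one program).** Let $K_2\subset K_1\subset\mathbb R$ be Cantor sets such that $K_2$ and $K_1\setminus K_2$ have positive measure. Let $a,b\ge0$ be $C^\infty$ functions whose zero sets are $K_1$ and $K_2$ respectively. Put

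$$
h(x_1,x_3)=a(x_3)x_1+b(x_3)x_1^3+\operatorname{sign}(x_1)e^{-1/|x_1|},
$$

and take $f=x_1+x_3^2/2$, $g_1=-x_2$ and $g_2=x_2-h(x_1,x_3)$. These data are not definable in any o-minimal structure, because the zero set of $\partial_1h(0,\cdot)$ is a Cantor set.

Feasibility forces $x_1\ge0$. For $c_1<1$ and $c_2\le0$, the solution is therefore $x^*=(0,0,c_3)$. When $c_3\in K_1$, both constraint gradients at $x^*$ are parallel to the $x_2$-axis, so $\Lambda^*=\emptyset$. There are two cases.

- If $c_3\in K_1\setminus K_2$, then $P\ge b(c_3)^2t^6/4$ at the point $(t,h(t,c_3)/2,c_3)$. So $x^*$ is polynomially accessible. For such tilts outside $E$, Theorem 2.2 gives a differentiable trajectory of minimizers converging to $x^*$.
- If $c_3\in K_2$, then $a$ and $b$ are flat at $c_3$, because their zero sets have no isolated points. On $\Omega$ we get $P\le h^2/4=O(\|x-x^*\|^N)$ for every $N$. For such tilts outside $E$, no trajectory converging to $x^*$ is differentiable at $r=0$.

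Each case occurs on a set of tilts of positive measure. □

## References

[1] S. Basu and A. Mohammad-Nezhad, On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565 (2025).

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, Berlin (1998).

[3] J.-P. Dedieu, G. Malajovich and M. Shub, On the curvature of the central path of linear programming theory. *Found. Comput. Math.* **5** (2005) 145–171.

[4] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **26** (2016) 513–534.

[5] A. El Afia, A. Benchakroun, J.-P. Dussault and K. El Yassini, Asymptotic analysis of the trajectories of the logarithmic barrier algorithm without constraint qualifications. *RAIRO-Oper. Res.* **42** (2008) 157–198.

[6] H. Federer, *Geometric Measure Theory*. Springer, New York (1969).

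[7] A.V. Fiacco and G.P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. SIAM, Philadelphia (1990).

[8] J.Ch. Gilbert, C.C. Gonzaga and E. Karas, Examples of ill-behaved central paths in convex optimization. *Math. Program.* **103** (2005) 63–94.

[9] L.M. Graña Drummond and Y. Peterzil, The central path in smooth convex semidefinite programs. *Optimization* **51** (2002) 207–233.

[10] S. Łojasiewicz, *Ensembles semi-analytiques*. IHES, Bures-sur-Yvette (1965).

[11] J.E. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4** (1979) 425–430.

[12] B. Teissier, Variétés polaires I. Invariants polaires des singularités d'hypersurfaces. *Invent. Math.* **40** (1977) 267–292.

[13] J.-C. Tougeron, *Idéaux de fonctions différentiables*. Springer, Berlin (1972).

[14] A.J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* **9** (1996) 1051–1094.

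[15] S.J. Wright and D. Orban, Properties of the log-barrier function on degenerate nonlinear programs. *Math. Oper. Res.* **27** (2002) 585–613.

[16] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Math. **1834**, Springer, Berlin (2004).

[17] L. Zajíček, On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.* **29** (1979) 340–348.
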